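# The Price of the ℓ₁ Bias in Robust Learning of Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classifiers under $\ell_\infty$ attacks, the $\ell_1$ bias of coordinate descent and of diagonal networks learns a sparse robust teacher from $O(\log d)$ samples. We ask whether this survives when the model may also use products of two input coordinates, and show that it does not. At constant margin, the worst-case robust sample complexity becomes $\tilde\Theta(d)$, even if the label is the sign of the first coordinate. Standard training on the same features needs $O(\log d)$ samples, and so does robust training by $\ell_r$ steepest descent with $r=1+\Theta(1/\log d)$. In our construction, the unique $\ell_1$ margin maximizer encodes a verifier of probabilistically checkable proofs, and an adversarial perturbation is a proof that the test point was absent from the training set.

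## 1 Introduction

Robust empirical risk minimization (robust ERM) usually has many solutions, and the optimizer decides which one is returned. Tsilivis, Frank, Srebro and Kempe (2024) showed that this decision can matter much more than in standard ERM, and called the effect the *price of implicit bias*. For linear models, $\ell_\infty$ attacks and a sparse teacher, their analysis favors an $\ell_1$ bias, obtained from coordinate descent or from a diagonal network. The resulting generalization bound is logarithmic in the dimension.

That analysis uses the closed form of the worst-case loss of a linear model. Its authors note that, after a nonlinear feature map, it is hard to tell which optimizer to prefer. We therefore make the smallest nonlinear change, keeping the teacher, the attack and the algorithms:

> *Does the $\ell_1$ bias still generalize robustly if the products $x_ax_b$ are added as features?*

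One would expect so. Training remains convex in the weights, the features remain bounded, the teacher keeps its margin, and the logarithm of the number of features only doubles. In standard ERM these facts suffice.

**Our contributions.** We show that in robust ERM the sample complexity increases exponentially. With $m=d/\mathrm{polylog}(d)$ noiseless samples labeled by $\mathrm{sgn}(x_1)$, the unique $\ell_1$ margin maximizer can have clean error $0$ and robust error $1-o(1)$ (Theorem 3.2). This is tight: its worst-case expected robust error is $\min\{1,d/m\}$ up to logarithmic factors (Corollary 3.3).

The failure is caused by the optimizer. On the same data, the $\ell_r$ margin maximizer has expected robust error $\mathrm{polylog}(d)/d$, for an $r$ so close to $1$ that the two norms agree up to a factor $1+o(1)$. Hence this price cannot be detected by comparing the sizes of norm balls. Section 4 transfers the separation to the training dynamics.

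| Implicit bias | Standard ERM | Robust ERM, degree 1 | Robust ERM, degree $\ge2$ |
|---|---|---|---|
| $\ell_1$ (coordinate descent, diagonal networks) | $O(\log d)$ | $O(\log d)$ | $\tilde\Theta(d)$ |
| $\ell_r$ with $r=1+\Theta(1/\log d)$ | $O(\log d)$ | $O(\log d)$ | $O(\log d)$ |

*Table 1: Worst-case sample complexity at fixed degree, margin and small target error.*

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1_A$ for the indicator vector of a set $A$, $\mathbf 1_a$ for that of $\{a\}$, and $\mathbf 1$ for the all-ones vector. The exponent dual to $r$ is $r^\star$. Logarithms are natural. Squares of vectors and the product $\odot$ are entrywise.

## 2 Related work

Yin et al. (2019) and Awasthi et al. (2020) showed that the adversarial Rademacher complexity of $\ell_1$-bounded linear classifiers has no polynomial dependence on the dimension. Tsilivis et al. (2024) connected this to implicit bias, and Vilucchio et al. (2024) supported dual-norm regularization with exact Gaussian asymptotics. Our result shows that the logarithmic guarantee is specific to degree one. Upper bounds for nonlinear models pay for a cover of the perturbation set (Mustafa et al., 2022) or for the Euclidean norm of the inputs (Xiao et al., 2024). They do not say whether a margin maximizer incurs these costs.

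Other robust lower bounds hold for all learners (Schmidt et al., 2018), or for proper learners over specially designed classes (Montasser et al., 2019). Ours separates two margin maximizers over one standard class. Donhauser et al. (2021) found noiseless robust overfitting in linear models. Awasthi et al. (2019) proved computational hardness of robust learning with quadratic classifiers, whereas our bound is statistical and unconditional. In regression, Kur and Bizeul (2026) study minimum-norm interpolation under uniform convexity, and Barzilai and Shamir (2026) show that $\ell_1$ interpolation of noisy labels can fail.

The closest ideas come from stochastic convex optimization. There ERM can overfit (Shalev-Shwartz et al., 2009), even in dimension linear in the sample size and in $\ell_1$ geometry (Feldman, 2016). Burla and Livni (2026) made the overfitting minimizer unique in linear dimension, and also handled approximate minimizers. We borrow their plan of forcing the solution to contain an error-correcting encoding of the sample. Those works design the convex loss freely. Here the loss, the features and the attack are fixed, and only the data can be chosen. Carrying out the plan under this restriction is our main technical task.

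## 3 Capacity Control with Polynomial Features

### 3.1 Generalization Bounds for Robust Margin Maximizers

Let $\phi(x)\in\mathbb R^N$ list all monomials of degree at most $k$ in $x\in[-1,1]^d$, so that $N\le(d+1)^k$. Let $f_w=\langle w,\phi\rangle$. The robust margin and the robust error are
$$M_w(x,y)=\min_{\|x'-x\|_\infty\le\epsilon}y f_w(x'),\qquad \mathrm{err}(w)=\Pr_{(x,y)\sim\mathcal D}[M_w(x,y)\le0].$$
For a sample $S$, put
$$\gamma_r(w;S)=\min_{(x,y)\in S}\frac{M_w(x,y)}{\|w\|_r},\qquad \gamma_r(S)=\max_{w\ne0}\gamma_r(w;S),$$
and let $\hat w_r$ be any maximizer.

We call $\mathcal D$ *$(\epsilon,\gamma)$-realizable* if it is supported on $[-1+\epsilon,1-\epsilon]^d\times\{\pm1\}$ and some teacher $w^\star$ with $\|w^\star\|_1\le1$ has $M_{w^\star}\ge\gamma>0$ almost surely. On such examples, $|M_w-M_v|\le\|w-v\|_1$.

**Proposition 3.1 (Upper bounds).** *Let $\mathcal D$ be $(\epsilon,\gamma)$-realizable and $S\sim\mathcal D^m$.*

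1. *If $\epsilon=0$ or $k=1$, then $\mathbb E\,\mathrm{err}(\hat w_1)=O\big(\sqrt{\log(2N)/(\gamma^2m)}\big)$.*
2. *In general, $\mathbb E\,\mathrm{err}(\hat w_1)=O\big(d\log(2k/\gamma)\log(2N)/(\gamma^2m)\big)$.*
3. *For $1<r\le2$,*
$$\mathbb E\,\mathrm{err}(\hat w_r)\le\frac{N^{2-2/r}}{(r-1)\gamma^2(m+1)}.$$

Part 1 is known, and the other parts adapt classical arguments (Appendix A). At $r=1+1/\log N$, part 3 gives $O(\log N/(\gamma^2m))$. Comparable rates can be reached by converting online learners (Montasser et al., 2021). What matters here is that a margin maximizer attains this rate.

### 3.2 The ℓ₁ Maximizer Overfits from Degree Two

Our main result is that the factor $d$ in part 2 is necessary.

**Theorem 3.2.** *There is an absolute constant $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there are $\gamma,C>0$ depending only on $\epsilon$ with the following property. Let $k\ge2$, $m\ge C$ and $d\ge m\log^Cm$. Then there is an $(\epsilon,\gamma)$-realizable distribution with teacher $f_{w^\star}(x)=x_1$ for which, with probability at least $1-1/m$ over $S\sim\mathcal D^m$:*

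1. *The maximizer $\hat w_1$ is unique up to scaling and has clean test error $0$.*
2. *Every $w$ with $\gamma_1(w;S)\ge(1-m^{-C})\gamma_1(S)$ has $\mathrm{err}(w)\ge1-2/\log m$.*

**Corollary 3.3.** *Fix $\epsilon,\gamma$ as above and $k\ge2$. For all large $m$ and $d$, the supremum of $\mathbb E\,\mathrm{err}(\hat w_1)$ over $(\epsilon,\gamma)$-realizable distributions is $\min\{1,d/m\}$, up to factors polylogarithmic in $d$. Moreover, part 2 of Theorem 3.2 applies to $w=\hat w_r$ whenever $0\le(r-1)\log N\le m^{-C}$.*

Thus the failure persists for $r$ polynomially close to $1$. By contrast, $r=1+1/\log^2N$ gives error $O(\log^2N/(\gamma^2m))$, although $\|w\|_r\le\|w\|_1\le e^{1/\log N}\|w\|_r$ for every $w$.

Both results follow from a deterministic statement.

**Theorem 3.4 (Robust memorization).** *For every $\epsilon\in(0,\epsilon_0]$ there are $\gamma,C>0$ such that the following holds for $k\ge2$, $n\ge C$ and $d\ge n\log^Cn$. There are a set $S_0$ of at most $C\log n$ examples and $n$ index examples $(x^{(i)},y_i)$ with $y_i=(-1)^i$. All of them satisfy $\|x\|_\infty\le1-\epsilon$ and $yx_1\ge\epsilon+\gamma$. For every $A\subseteq[n]$, the sample $S_A=S_0\cup\{(x^{(i)},y_i):i\in A\}$ has these properties.*

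1. *Its $\ell_1$ margin maximizer is unique up to scaling, and it classifies every unperturbed example of $S_{[n]}$ correctly.*
2. *If $\gamma_1(w;S_A)\ge(1-n^{-C})\gamma_1(S_A)$, then $M_w(x^{(i)},y_i)/\|w\|_1$ is at least $\gamma$ for $i\in A$ and at most $-\gamma$ for $i\notin A$.*

In particular, the adversarial Rademacher complexity of quadratics with $\|w\|_1\le1$ can be at least $\gamma$ on $d/\mathrm{polylog}(d)$ points.

The proof, in Appendix B, has three ideas.

- **The attack is a proof.** Attacking a quadratic is a constraint satisfaction problem. We build a quadratic $F_A$ for which attacking example $i$ amounts to proving that $i\notin A$. A probabilistically checkable proof (PCP) makes every false proof lose a constant fraction of the total weight, which keeps the margin constant.
- **The adversary wires a circuit.** One training example imposes a linear constraint on the weights for each coordinate that can be perturbed. A constant number of examples can therefore enforce all gates of a circuit that computes the coefficients of $F_A$ from $\mathbf 1_A$.
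- **The $\ell_1$ ball is flat.** Apart from one tiny coefficient, all the $F_A$ lie on one face of an $\ell_1$ ball, which $O(\log n)$ examples select. That coefficient is proportional to $|A|$, so the maximizer picks the smallest $A$ consistent with the sample.

## 4 Implicit Biases in Robust ERM with Polynomial Features

Fix a sample with $\gamma_1(S)>0$, and consider the convex loss $L(w)=\sum_{(x,y)\in S}e^{-M_w(x,y)}$. A flow means any locally absolutely continuous curve on $[0,\infty)$ that satisfies the stated equation almost everywhere. Proofs are in Appendix C.

### 4.1 The Price of the Optimization Algorithm

Steepest flow in $\ell_r$ is $\dot w\in\arg\min\{\langle v,g\rangle:\|v\|_r\le\|g\|_{r^\star}\}$ for some $g\in\partial L(w)$. The case $r=1$ is coordinate descent in continuous time. The argument of Tsilivis et al. (2024, Theorem 4.3) extends directly to feature maps.

**Proposition 4.1.** *Along every $\ell_r$ steepest flow, $\gamma_r(w_t;S)\to\gamma_r(S)$.*

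Take the distribution of Theorem 3.2 with $k$ fixed and $d=\lceil m\log^Cm\rceil$. With high probability, coordinate flow has robust error $1-o(1)$ at all sufficiently late times. The limit direction of steepest flow with $r=1+1/\log N$ has expected robust error $O(\log m/m)$.

### 4.2 The Price of the Parameterization

A diagonal network sets $w=u_+^2-u_-^2$. Its gradient flow is $\dot u_\pm=\mp2u_\pm\odot g$ for some $g\in\partial L(w)$.

**Proposition 4.2.** *If no entry of $u_\pm(0)$ is zero, then $\gamma_1(w_t;S)\to\gamma_1(S)$.*

So diagonal networks over polynomial features fail just as coordinate flow does. The proof applies to any continuous features and compact perturbation sets. Under strict separability, it therefore also confirms the global optimality anticipated by Tsilivis et al. (2024, Remark 4.9).

## 5 Conclusion

The logarithmic sample complexity of the $\ell_1$ bias under $\ell_\infty$ attacks depends on linearity in the input. It is lost at degree two, and a little curvature in the optimizer's norm restores it.

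The result is a worst-case statement. The distribution is engineered, the constants are small, and training is assumed to solve the inner maximization exactly. Whether the gap appears on natural data remains open, as does the exact polynomial dependence on $1/(r-1)$.

## Appendix A: Generalization Bounds

We prove Proposition 3.1.

**Part 1.** In both cases, $M_w(x,y)=\langle(w^+,w^-),z(x,y)\rangle$ for a fixed map $z$ into $[-1,1]^{2N}$, where $w^\pm$ are the positive and negative parts of $w$. The usual Rademacher margin bound for convex hulls applies (Koltchinskii and Panchenko, 2002).

**Part 2.** We sparsify as in Schapire et al. (1998). Normalize $\|\hat w_1\|_1=1$. Monomials are $k$-Lipschitz on the cube in $\ell_\infty$. Take a $\gamma/(12k)$-net of the cube of size at most $(1+12k/\gamma)^d$.

By Hoeffding's inequality, some average $f_v$ of $J=O(d\log(2k/\gamma)/\gamma^2)$ signed monomials sampled from $\hat w_1$ is within $\gamma/6$ of $f_{\hat w_1}$ on the net. It is then within $\gamma/3$ on the cube. Thus $M_v\ge2\gamma/3$ on $S$, while $M_{\hat w_1}\le0$ implies $M_v\le\gamma/3$. A union bound over $v$ gives $\Pr[\mathrm{err}(\hat w_1)>s]\le(2N)^Je^{-sm}$. Integrating over $s$ proves the claim.

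**Part 3.** We use a leave-one-out argument (Vapnik and Chervonenkis, 1974; Zhang, 2002). The function $\psi=\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$ (Ball et al., 1994).

Take $m+1$ examples, with concave margin functions $M_i$. Let $w$ minimize $\psi$ subject to $M_i(w)\ge1$ for all $i$. Then $\|w\|_r\le1/\gamma$. Slater's condition gives multipliers $\alpha_i\ge0$, satisfying complementary slackness, such that $w$ minimizes $\psi+\sum_i\alpha_i(1-M_i)$. Differentiating along the ray through $w$ yields $\sum_i\alpha_i=\|w\|_r^2\le\gamma^{-2}$.

Let $v$ be the solution without example $i$, and put $a=1-M_i(v)$. Strong convexity of the Lagrangian and optimality of $v$ give, respectively,
$$\psi(w)+\tfrac{r-1}2\|w-v\|_r^2\le\psi(v)+\alpha_ia,\qquad \psi(v)+\tfrac{r-1}2\|w-v\|_r^2\le\psi(w).$$
So $(r-1)\|w-v\|_r^2\le\alpha_ia$. If $v$ makes a robust error on example $i$, then $1\le a\le N^{1-1/r}\|w-v\|_r$, and hence $\alpha_i\ge(r-1)N^{2/r-2}$. This happens for at most $N^{2-2/r}/((r-1)\gamma^2)$ indices. Exchangeability finishes the proof. ∎

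## Appendix B: The Lower Bound

Throughout, $n$ is sufficiently large. We use three published facts.

**Codes** (Spielman, 1996). There are maps $\{0,1\}^n\to\{0,1\}^{O(n)}$, computed by fan-in-two circuits of size $O(n)$ and depth $O(\log n)$, that send distinct inputs to words at Hamming distance $\Omega(n)$.

**PCPs of proximity** (Ben-Sasson and Sudan, 2008; Dinur, 2007). For every $\rho>0$ there is $\beta_0>0$ as follows. For each Boolean circuit $\Phi$ of size $s$, counting inputs, there is a 3-CNF formula $\Psi(u,\pi)$ with at most $s\,\mathrm{polylog}(s)$ clauses such that:

- If $\Phi$ accepts $u$, then some $\pi$ satisfies every clause.
- If $u$ has relative distance at least $\rho$ from all accepted inputs, then every $\pi$ violates at least a $\beta_0$ fraction of the clauses.

Passing from constant-size constraints to this 3-CNF form changes only constants.

**Expanders** (Bollobás, 1988). On every number of vertices there is a simple graph, of degree bounded by an absolute constant, in which each set $X$ of at most half the vertices has at least $|X|$ outgoing edges. For small sizes, take the complete graph.

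### B.1 A Quadratic Form That Verifies Non-Membership

Consider a graph $G=(V,E)$, weights $\omega_e\in\{\pm1,\pm2\}$, and vectors $t^A\in\{0,1\}^E$ indexed by $A\subseteq[n]$. Put
$$q_A(z)=\sum_{ab\in E}\omega_{ab}\,t^A_{ab}\,z_az_b.$$
A *local inequality* at $a\in V$ is an inequality $\alpha_0+\sum_{e\ni a}\alpha_et_e\ge0$ that every $t^A$ satisfies, with $\alpha_e\in\{0,\pm1\}$ and $\alpha_0\in\{0,\pm1,\pm2\}$.

**Lemma B.1.** *There are absolute constants $\Delta\ge2$, $\beta\in(0,1]$ and $C_0$ for which these objects can be chosen as follows. The graph is simple, has maximum degree at most $\Delta$, and has $D$ vertices, where $n\le D\le n\log^{C_0}n$.*

**(a)** *The edges are partitioned into* fixed *edges and pairs $\{e,\bar e\}$ of* variable *edges. Fixed edges have $t^A_e=1$ and form a connected spanning subgraph. Paired edges share a vertex and satisfy $\omega_e=\omega_{\bar e}$ and $t^A_e+t^A_{\bar e}=1$. No variable edge lies in a triangle.*

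**(b)** *There is an induced matching $e_i=a_ib_i$, $i\in[n]$, with $\omega_{e_i}=1$ and $t^A_{e_i}=\mathbf 1_A(i)$. Suppose $t\in\mathbb R^E$ violates no local inequality by more than $\zeta$, and $|t_{e_i}-t^A_{e_i}|\le\zeta$ for all $i$. Then $\|t-t^A\|_\infty\le n^{C_0}\zeta$.*

**(c)** *There are disjoint sets $U_+,U_-\subset V$ of equal size, containing no vertex equal or adjacent to any $a_i$ or $b_i$. For each $i$ and $y=\pm1$ there is $\lambda^{i,y}\in[-\Delta,\Delta]^{U_y}$ such that, for every $A$,*
$$\min_{z\in\{0,1\}^V,\ \operatorname{supp}z\subseteq U_y}\ \big[y\,q_A(z)+\langle\lambda^{i,y},z\rangle\big]\quad\begin{cases}=0,&i\in A,\\ \le-\beta D,&i\notin A.\end{cases}$$

**Proof.** *Step 1: the verifier.* Append the message to Spielman's codeword, and then append the complement of the result. This gives a code $c:\{0,1\}^n\to\{0,1\}^\ell$ with $\ell=O(n)$, constant weight $\ell/2$, and distance at least $\rho\ell$ for an absolute $\rho>0$.

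A circuit of size $O(n)$ accepts exactly the pairs $(u,v)=(c(\mathbf 1_A),c(\mathbf 1_i))$ with $i\notin A$. Take its PCP of proximity with parameter $\rho/4$. Let $T$ be the number of clauses, repeating the formula if necessary so that $T\ge\ell$.

A clause is violated exactly when a product $l_1l_2l_3$ of literals equals $1$. With a new Boolean variable $h$ (Rosenberg, 1975),
$$l_1l_2l_3=\min_h\,(hl_3+l_1l_2-2l_1h-2l_2h+3h).$$
Let $\mathrm{pen}(z)$ be the sum of these quadratics over all clauses, where $z$ collects $u,v,\pi$ and the new variables. With $J=\lceil T/\ell\rceil$ and Hamming distance $\mathrm{dist}$, put
$$P_{A,i}(z)=\mathrm{pen}(z)+J\cdot\mathrm{dist}\big((u,v),(c(\mathbf 1_A),c(\mathbf 1_i))\big).$$

If $i\notin A$, then $\min P_{A,i}=0$. If $i\in A$, the target $(c(\mathbf 1_A),c(\mathbf 1_i))$ is at distance at least $\rho\ell$ from every accepted input. Each $(u,v)$ is then at distance at least $\rho\ell/2$ either from the target or from all accepted inputs. So $\min P_{A,i}\ge\beta_1T$, where $\beta_1=\min\{\rho/2,\beta_0\}$.

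Because $c$ has constant weight, on Boolean inputs we can write
$$P_{A,i}(z)=P_0+\sum_\tau\tau(z)-2J\sum_jc_j(\mathbf 1_A)u_j.$$
Here $P_0=O(T)$ is independent of $A$ and $i$. There are $O(T)$ terms $\tau$, each a signed variable or a signed product of two distinct variables. None depends on $A$, and only the signs of linear terms depend on $i$.

Choose one variable $z_\tau$ from each term, add a switch variable $z_0$, and set
$$Q_{A,i}=z_0(P_0-\beta_1T)+\sum_\tau\big[\tau(z)+(1-z_0)z_\tau\big]-2Jz_0\sum_jc_j(\mathbf 1_A)u_j.$$
For $z_0=0$ this is nonnegative and vanishes at $z=0$. For $z_0=1$ it equals $P_{A,i}-\beta_1T$. Hence $\min Q_{A,i}$ is $0$ if $i\in A$ and $-\beta_1T$ otherwise. It has no constant term, its linear part depends only on $i$, and its quadratic part depends only on $A$.

*Step 2: bounded degree.* We use the replacement of Papadimitriou and Yannakakis (1991). Split $Q_{A,i}$ into $O(T)$ terms, using the same list of monomials for all $A$ and $i$. Linear terms have coefficients in $[-1,1]$. Quadratic terms have coefficient $\pm1$ or $-c_j(\mathbf 1_A)$.

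Give each occurrence of a variable its own copy. Place an expander on the copies of each variable, and add $z_a+z_b-2z_az_b$ for each expander edge $ab$. The minimum is unchanged. Indeed, switching $s$ minority copies to the majority value raises the original terms by at most $s$ and removes an expander penalty of at least $s$.

The result is a quadratic on a bounded-degree graph with a vertex set $U_+$ of size $O(T)$. Its linear coefficients are bounded and define $\lambda^{i,+}$. Edges with coefficient $-c_j(\mathbf 1_A)$ are called *code edges*, and have $\omega_e=-1$ and $t_e^A=c_j(\mathbf 1_A)$. The other edges are fixed. A code edge lies in no triangle, since each endpoint's other neighbors are copies of its own variable. Let $U_-$ be a second copy of this graph, with all $\omega_e$ negated and the same linear coefficients.

*Step 3: the encoder.* Add a circuit for $c$, with a vertex for each gate and an edge of weight $1$ for each wire. Let $t^A_e$ be the value of wire $e$ on input $\mathbf 1_A$. Input $i$ enters through an edge $e_i=a_ib_i$ from a new vertex $a_i$ to a copy gate $b_i$. Using copy gates, bound the fan-out and lead a wire carrying $t^A_e$ to one endpoint of each code edge $e$. Subdivide every wire other than the $e_i$ by two copy gates.

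Wires and code edges are variable. For each of them, attach a pendant edge $\bar e$ at one endpoint, with the same weight and the complementary value. Finally, give each vertex a new private neighbor and join these neighbors in a path, using fixed edges of weight $1$. Then $D=O(T)$, and (a), (c) and the first claim of (b) hold.

For the rest of (b), let $\mathrm{dev}_e=t_e$ if $t^A_e=0$, and $\mathrm{dev}_e=1-t_e$ otherwise. The inequalities $\mathrm{dev}_e\ge0$ are local, and so is $\mathrm{dev}_e\le0$ for fixed $e$.

Each variable edge other than the $e_i$ is determined by at most two earlier edges $e'$ at one of its endpoints. The inequality $\mathrm{dev}_e\le\sum_{e'}\mathrm{dev}_{e'}$ is local, because any $t^{A'}$ that agrees with $t^A$ on those edges also agrees on $e$. A dependency path has $O(D)$ steps, of which $O(\log n)$ have two inputs. Induction gives $|\mathrm{dev}_e|\le2^{O(\log n)}\cdot O(D)\,\zeta$. ∎

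### B.2 The Examples

Attach a leaf $a'$ to each $a\in V$ by an edge of weight $\Lambda=8\Delta$. Call the new graph $\bar G$ and its vertex set $\bar V$. The input has coordinates $x_1$, $x_2$, one coordinate for each vertex of $\bar V$, and possibly unused coordinates. Define
$$g_A(x)=\sum_{a\in V}(x_a+x_{a'}+\Lambda x_ax_{a'})+q_A(x).$$
By (a), the $\ell_1$ norm $H$ of its coefficients is independent of $A$, and $H\le2\Lambda D$. The absolute edge weights at any vertex of $\bar G$ sum to at most $2\Lambda$.

A *block* is a leaf edge, a fixed edge, or a pair of variable edges. Its *center* is the shared vertex of the pair, or a chosen endpoint of the single edge. Since degrees are bounded, the blocks can be split into an absolute number $K$ of classes such that distinct blocks of a class are vertex-disjoint and joined by no edge. We keep leaf edges in classes of their own.

Let $\epsilon\le\epsilon_0:=1/(8\Lambda)$, and set
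$$\kappa=\min\Big\{\frac{\epsilon^2\beta}{2\Lambda},\frac1{2K+6}\Big\},\qquad Z=\frac{K+2}{\kappa^2}+\frac1\kappa,\qquad \gamma=\frac1{4Z},$$
$$\Gamma=2\epsilon^2\beta D,\qquad B=\Gamma Z-H.$$
Then $\kappa H\le\Gamma/2$ and $\frac34\Gamma Z\le B\le\Gamma Z$. Let $\eta=n^{-C_1}$, where $C_1\ge1$ is fixed in Lemma B.4. The intended solution $w^A$ is the coefficient vector of
$$F_A(x)=Bx_1+\frac{\eta^2|A|}{\kappa}x_2+g_A(x).$$
Its norm is $\|w^A\|_1=\Gamma Z+\eta^2|A|/\kappa\le\Gamma Z+\Gamma/2$.

Each example is specified by an *anchor* $p$ with $p_1=0$, a label $y$, and a value $\theta$ with $|\theta|\le\Gamma/2$. Its *corner* and its input are
$$\bar p=p+\frac{y\Gamma-\theta}{B}\mathbf 1_1,\qquad x=\bar p+y\epsilon\mathbf 1.$$
The perturbation set is thus $\{\bar p+2y\epsilon z:z\in[0,1]^d\}$. If $F_A(p)=\theta$, then $yF_A(\bar p)=\Gamma$. Also,
$$\frac1{2Z}\le y\bar p_1\le\frac2Z\le\kappa^2.\tag{1}$$
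So $yx_1\ge\epsilon+\gamma$. Every anchor below has $\|p\|_\infty\le2/\Lambda$, so $\|x\|_\infty\le1-\epsilon$.

**Certificate examples.** For each class, choose signs $\xi^j_P$, indexed by its blocks $P$ and by $j\in[R]$, such that
$$\Big|\frac1R\sum_j\xi^j_P\xi^j_{P'}\Big|\le\frac1{2K}\quad\text{for }P\ne P'.$$
By Hoeffding's inequality, $R=O(\log n)$ suffices. Writing $a(P)$ for the center of $P$, put
$$u^j=\sum_P\xi^j_P\mathbf 1_{a(P)},\qquad v^j=\sum_P\xi^j_P\sum_{b:\,a(P)b\in P}\mathrm{sgn}(\omega_{a(P)b})\,\mathbf 1_b.$$
The certificate examples are listed below, for $\sigma,\sigma'\in\{\pm1\}$. Each carries a multiplier $\mu$, and the multipliers sum to $Z$.

| Anchor | Label | Multiplier |
|---|---|---|
| $\kappa(\sigma u^j+\sigma'v^j)$, for each class and each $j$ | $\sigma\sigma'$ | $1/(4R\kappa^2)$ |
| $\sigma\kappa\mathbf 1_{\bar V}$ | $\sigma$ | $1/(2\kappa)$ |
| $0$ | $\sigma$ | $1/\kappa^2$ |

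Set $\theta=F_A(p)$. This is independent of $A$, because the two edges of each variable pair enter $q_A(p)$ with equal coefficients. Also $|\theta|\le\kappa H\le\Gamma/2$.

**Probe examples.** Let $\nu=1/(2\Lambda)$. At each $a\in V$ we define probes, each with a target vertex.

- The leaf probe is $-\mathbf 1_a/\Lambda$, with target $a'$.
- For each local inequality $\alpha$ at $a$, including $\alpha=0$, the probe with target $a$ is
$$\frac{\nu\alpha_0-1}{\Lambda}\mathbf 1_{a'}+\nu\sum_{b:\,ab\in E}\frac{\alpha_{ab}}{\omega_{ab}}\mathbf 1_b.$$

Split the probes into $O(1/\kappa)$ groups of size at most $\kappa D$, so that probes in a group are based at vertices at pairwise distance at least $5$ in $G$. The sum of each group is an anchor, used with both labels and with $\theta=F_A(p)$.

An edge inside the support of such an anchor joins two neighbors of some $a$. It lies in a triangle and is therefore fixed, so $\theta$ is independent of $A$. Each probe has $\ell_1$ norm at most $1/2$ and contributes at most $1$ to $|\theta|$. Hence $|\theta|\le\kappa D\le\Gamma/2$.

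**Counting example.** Take $y=1$, $\theta=0$ and $p=\kappa\mathbf 1_2+\eta\sum_i(\mathbf 1_{a_i}-\mathbf 1_{b_i})$. Since the matching is induced, $F_A(p)=\eta^2|A|-\eta^2|A|=\theta$.

These three kinds of examples form $S_0$, which has size $O_\epsilon(\log n)$.

**Index examples.** For $i\in[n]$, take $y=(-1)^i$. Set $p_{a'}=(2\epsilon\lambda^{i,y}_a-1)/\Lambda<0$ for $a\in U_y$. Put the negatives of these numbers on the leaves of $U_{-y}$, in any order. Set $p_{a_i}=\kappa$, $p_{b_i}=y\kappa$, and all other entries to zero. With $\theta=(1+y)\kappa+y\kappa^2$, we get $yF_A(\bar p)=\Gamma$ if $i\in A$, and $yF_A(\bar p)=\Gamma-\kappa^2$ otherwise.

### B.3 Margins of the Intended Solution

**Lemma B.2.** *The margin $M_{w^A}$ equals $\Gamma$ on $S_A$. It is at most $-\Gamma$ on each index example $i\notin A$.*

**Proof.** Let $\bar q_A$ be the quadratic part of $F_A$. Then
$$yF_A(\bar p+2y\epsilon z)=yF_A(\bar p)+2\epsilon\langle\nabla F_A(p),z\rangle+4\epsilon^2y\,\bar q_A(z).\tag{2}$$
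This is multilinear in $z$. Coordinates outside $\bar V$ have nonnegative slope, so we may set them to zero when minimizing. The same holds for each $c\in\bar V$ with $\partial_cg_A(p)\ge1/2$, whose slope is at least $\epsilon-8\Lambda\epsilon^2\ge0$. The derivatives are
$$\partial_ag_A(p)=1+\Lambda p_{a'}+\sum_{b:\,ab\in E}\omega_{ab}t^A_{ab}p_b,\qquad \partial_{a'}g_A(p)=1+\Lambda p_a.$$

For certificate and counting examples, $\|p\|_\infty\le\kappa$. All derivatives are then at least $1/2$, so $z=0$ is optimal.

For a probe example, non-target leaves have derivative at least $1-\Lambda\nu=1/2$. Non-target vertices of $V$ have derivative at least $1-2\Delta/\Lambda=3/4$. At a target, the derivative is $0$ or $\nu(\alpha_0+\sum_e\alpha_et^A_e)\ge0$. Targets are pairwise non-adjacent, so $z=0$ is again optimal.

For index example $i$, the derivative is $2\epsilon\lambda^{i,y}_a$ at $a\in U_y$ and at least $1/2$ elsewhere on $\bar V$. The minimum of (2) is therefore $yF_A(\bar p)$ plus $4\epsilon^2$ times the minimum in Lemma B.1(c). Since $4\epsilon^2\beta D=2\Gamma$, the claim follows. ∎

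### B.4 Uniqueness of the Maximizer

Call a monomial *extra* unless it is $x_1$, $x_2$, a vertex monomial $x_c$ with $c\in\bar V$, or an edge monomial of $\bar G$. Let $Y=\sum\mu\,y\,\phi(\bar p)$, summed over the certificate examples.

**Lemma B.3.** *The entry of $Y$ is $1$ on $x_1$ and on vertex monomials, $\mathrm{sgn}(\omega_e)$ on edge monomials, and $0$ on $x_2$. On extra monomials it has absolute value at most $1/2$.*

**Proof.** First consider monomials of degree at most two that do not contain $x_1$. The third row of the table contributes nothing. The second row contributes $1$ to vertex monomials and nothing else. In the first row, a class contributes only to quadratic monomials, giving $x_ax_b$ the value
$$\frac1R\sum_j(u^j_av^j_b+u^j_bv^j_a).$$
This equals $\mathrm{sgn}(\omega_{ab})$ on the edges of that class. It vanishes on other edges and on squares, and has absolute value at most $1/(2K)$ on non-edges. Summing over the $K$ classes settles these monomials.

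Every remaining monomial except $x_1$ has absolute value at most $\kappa^3$ at each certificate corner, by (1). Its entry therefore has absolute value at most $Z\kappa^3\le(K+3)\kappa\le1/2$.

Finally, let $Y_1$ be the entry on $x_1$. Then $BY_1+H=\langle Y,w^A\rangle=\sum\mu\Gamma=B+H$, so $Y_1=1$. ∎

**Lemma B.4.** *For suitable $C_1,C_2$ depending only on $\epsilon$, every $w$ with $M_w\ge\Gamma$ on $S_A$ satisfies*
$$\|w-w^A\|_1\le n^{C_2}\big(\|w\|_1-\|w^A\|_1\big).$$

**Proof.** Write $f_w=w_1x_1+w_2x_2+g+f_{w_{\rm ex}}$, where $w_{\rm ex}$ holds the extra coefficients and
$$g(x)=\sum_{a\in V}(h_ax_a+h_{a'}x_{a'}+\Lambda s_ax_ax_{a'})+\sum_{ab\in E}\omega_{ab}t_{ab}x_ax_b.$$
Summing over the certificate examples, define
$$\delta=\tfrac12\|w_{\rm ex}\|_1+\sum\mu\,\big(yf_w(\bar p)-\Gamma\big).$$
Every summand is nonnegative. Lemma B.3 gives $\|w\|_1-\langle Y,w\rangle\ge|w_2|+\frac12\|w_{\rm ex}\|_1$, and hence
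$$\|w\|_1\ge\Gamma Z+|w_2|+\delta.\tag{3}$$

Write $X\lesssim X'$ if $X\le X'+n^{O(1)}\delta$, and $X\approx X'$ if this holds in both directions. The exponents depend only on $\epsilon$. In particular, they are independent of $\eta$, since Steps 1–3 do not use the counting example. Note that $|f_{w_{\rm ex}}|\le2\delta$ on the cube.

*Step 1: certificate examples fix the totals.* Each certificate corner has $yf_w(\bar p)\approx\Gamma$. The anchor $0$ then gives $w_1\approx B$. It follows that $g(p)\approx g_A(p)$ at every certificate anchor. Take the combinations of these relations with coefficients $\mu y$, first over the second row of the table and then over the leaf classes. They give
$$\sum_a(h_a+h_{a'})\approx2D,\qquad\sum_as_a\approx D.\tag{4}$$

*Step 2: probe examples enforce the circuit.* Let $p$ be a probe anchor and $c$ one of its targets. The corner of the negative example gives $g(p)\lesssim\theta$. The perturbation $\bar p+2\epsilon\mathbf 1_c$ of the positive example gives $g(p)+2\epsilon\,\partial_cg(p)\gtrsim\theta$. So $\partial_cg(p)\gtrsim0$. Explicitly, for every $a\in V$ and every local inequality $\alpha$ at $a$,
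$$h_{a'}-s_a\gtrsim0,\qquad h_a-s_a+\nu\Big(\alpha_0s_a+\sum_{e\ni a}\alpha_et_e\Big)\gtrsim0.\tag{5}$$

Taking $\alpha=0$ shows that all the numbers $h_a-s_a$ and $h_{a'}-s_a$ are $\gtrsim0$. By (4) their sum is $\approx0$, so each is $\approx0$.

For a fixed edge $e=ab$, both inequalities $\pm(t_e-1)\ge0$ are local at both endpoints. Thus (5) gives $s_a\approx t_e\approx s_b$. The fixed edges connect $V$, so (4) yields
$$s_a\approx h_a\approx h_{a'}\approx1\quad\text{for all }a.$$
By (5), $t$ now satisfies every local inequality up to $n^{O(1)}\delta$.

*Step 3: index examples set the inputs.* For $i\in A$, the corner of index example $i$ gives $yg(p)\gtrsim y\theta$. Since $g(p)\approx(1+y)\kappa+y\kappa^2t_{e_i}$, we obtain $t_{e_i}\gtrsim1$. For $i\notin A$, Step 2 gives $t_{e_i}\gtrsim0$. With $\Xi=\sum_i|t_{e_i}-t^A_{e_i}|$, it follows that
$$\sum_it_{e_i}\gtrsim|A|+\Xi.\tag{6}$$

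*Step 4: the counting example charges for every deviation.* Let $p$ be its anchor. Its corner is $o+p$, where $o=(\Gamma/B)\mathbf 1_1$ is the corner of the positive certificate example in the third row. That example has multiplier $\kappa^{-2}$, so
$$f_w(o+p)-f_w(o)\ge-\kappa^2\delta.$$
An extra monomial that differs at these two points vanishes at $o$ and has degree at least two. It therefore changes by at most $\kappa^2$. Consequently,
$$\kappa w_2+\eta\sum_i(h_{a_i}-h_{b_i})-\eta^2\sum_it_{e_i}\ge-3\kappa^2\delta.$$
By Step 2 and (6),
$$w_2\ge\frac{\eta^2}{\kappa}(|A|+\Xi)-\big(3\kappa+\eta\,n^{O(1)}\big)\delta.$$
We have $3\kappa\le1/4$. Choose $C_1$ so that the last parenthesis is at most $1/2$. Put $\chi=\|w\|_1-\|w^A\|_1$. Together with (3), we get
$$\frac{\eta^2\Xi}{\kappa}-\frac\delta2\ \le\ w_2-\frac{\eta^2|A|}{\kappa}\ \le\ \chi-\delta.$$
Hence $\chi\ge\delta/2+\eta^2\Xi/\kappa$ and $|w_2-\eta^2|A|/\kappa|\le\chi$. In particular, $\delta$ and $\Xi$ are at most $n^{O(1)}\chi$. Lemma B.1(b) then gives $\|t-t^A\|_\infty\le n^{O(1)}\chi$. Steps 1 and 2, together with $\|w_{\rm ex}\|_1\le2\delta$, bound all the other coefficients of $w-w^A$. ∎

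### B.5 Proofs of the Main Statements

**Proof of Theorem 3.4.** By Lemmas B.2 and B.4, $w^A$ is the unique minimizer of $\|w\|_1$ subject to $M_w\ge\Gamma$ on $S_A$. It is therefore the unique margin maximizer up to scaling. On every unperturbed example,
$$yF_A(x)\ge B\epsilon-H-\Gamma/2>0,$$
since $B\epsilon\ge3\Gamma/(2\kappa)$ and $H\le\Gamma/(2\kappa)$.

Let $w$ be as in part 2, scaled so that its minimum margin on $S_A$ is $\Gamma$. Then $\|w\|_1-\|w^A\|_1\le4n^{-C}\Gamma Z$. For large $C$, Lemma B.4 gives $\|w-w^A\|_1\le\Gamma/2$, and so $\|w\|_1\le2\Gamma Z$. By Lemma B.2, $M_w\le-\Gamma/2$ on the index examples outside $A$, while $M_w\ge\Gamma$ on those in $A$. Dividing by $\|w\|_1$ proves the claim. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.4 with $n=2\lceil m\log m\rceil$. Spread mass $1/\log m$ uniformly on $S_0$, and the rest uniformly on the index examples. The teacher $x_1$ has robust margin at least $\gamma$.

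The sample misses an element of $S_0$ with probability at most $|S_0|e^{-m/(|S_0|\log m)}\le1/m$. Otherwise it equals $S_A$ as a set, for some $A$ with $|A|\le m$. The unseen index examples then have mass at least $(1-1/\log m)(1-m/n)\ge1-2/\log m$. Theorem 3.4 gives both claims after enlarging $C$. ∎

**Proof of Corollary 3.3.** The upper bound is Proposition 3.1(2). For the lower bound, take $n=\min\{m,\lfloor d/\log^Cd\rfloor\}$. Give each index example mass $1/(2m)$, and spread the rest uniformly on $S_0$. For each $i$, with probability at least $1/4$ the sample contains $S_0$ and misses example $i$. So $\mathbb E\,\mathrm{err}(\hat w_1)\ge n/(8m)$.

The last claim follows from
$$\gamma_1(\hat w_r;S)\ge N^{1/r-1}\gamma_r(S)\ge\big(1-(r-1)\log N\big)\gamma_1(S).\qquad∎$$

## Appendix C: Implicit Biases

Let $M_i(w)$ be the margin on training example $i$, and put $\mathcal G=-\log L$. By Danskin's theorem, every subgradient of $L$ has the form $-Lz$ with $z=\sum_iq_iz_i$. Here $q_i=e^{-M_i(w)}/L$, and $z_i$ is a convex combination of vectors $y_i\phi(x')$ at optimal attacks $x'$. Thus, for every $v$,
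$$\langle v,z\rangle\ge\min_iM_i(v),\qquad \mathcal G\le\min_iM_i(w)\le\langle w,z\rangle\le\mathcal G+\log m.\tag{7}$$
The last inequality holds because $\langle w,z\rangle-\mathcal G$ is the entropy of $q$. The chain rule for convex functions gives $\dot{\mathcal G}=\langle z,\dot w\rangle$ almost everywhere.

**Proof of Proposition 4.1.** By (7), $\|z\|_{r^\star}\ge\gamma_r(S)>0$. So $\dot L=-L^2\|z\|_{r^\star}^2\le-\gamma_r(S)^2L^2$, which gives $L\to0$ and $\|w_t\|_r\to\infty$. Also $\dot{\mathcal G}=\|z\|_{r^\star}\|\dot w\|_r$. Integrating,
$$\min_iM_i(w_t)\ge\mathcal G_0+\gamma_r(S)\|w_t-w_0\|_r.$$
Dividing by $\|w_t\|_r$ proves the claim. ∎

**Proof of Proposition 4.2.** We combine the explicit form of the flow (Moroshko et al., 2020; see also Chizat and Bach, 2020) with the smoothed margin of Lyu and Li (2020).

Let $\tau=\int_0^tL$ and $\vartheta=\int_0^tLz$, so that $u_\pm^2=u_\pm(0)^2\odot e^{\pm4\vartheta}$. If $\tau$ stayed bounded, then so would $w$, and $L$ would be bounded away from zero, a contradiction. Hence $\tau\to\infty$.

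By (7), $\|\vartheta\|_\infty\ge\gamma_1(S)\tau$. Therefore $W=\|u_+\|_2^2+\|u_-\|_2^2$ satisfies $W\ge c\,e^{4\gamma_1(S)\tau}$ for some $c>0$.

Put $a=\langle w,z\rangle$, and let primes denote derivatives in $\tau$. By Cauchy–Schwarz,
$$W'=4a,\qquad \mathcal G'=4\sum_j(u_{+,j}^2+u_{-,j}^2)z_j^2\ge\frac{4a^2}{W}.$$
By (7), $(\log W)'\le4(\mathcal G+\log m)/W$. The growth of $W$ therefore forces $\limsup\mathcal G/W\ge\gamma_1(S)$.

In particular, the nondecreasing function $\mathcal G$ is eventually positive. From then on, $(\mathcal G/W)'\ge4a(a-\mathcal G)/W^2\ge0$, so $\lim\mathcal G/W\ge\gamma_1(S)$. Since $\|w\|_1\le W$, we eventually have $\gamma_1(S)\ge\gamma_1(w_t;S)\ge\mathcal G/W$, which completes the proof. ∎
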